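\documentclass[times,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}\def\C{\mathbb{C}}
\def\<{\langle}\def\>{\rangle}
\def\re{\operatorname{Re}}\def\im{\operatorname{Im}}
\renewcommand{\proofname}{\textbf{\upshape Proof:}}

\begin{document}
\begin{frontmatter}
\title{A forbidden band of exponents for steep real exponential families with a dual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An exponential family has a dual, in the sense of Letac, when the Legendre transform of its cumulant function is again a cumulant function. We ask which power behaviours of the variance function $V$ at infinity are compatible with this property. Let $\gamma_0\approx0.1363$ be the root in $(0,\sqrt2-1)$ of
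$$\cos^{1+1/\gamma}\Big(\frac{\pi\gamma}{2}+\frac{\pi\gamma}{1+\gamma}\Big)=\sin\frac{\pi\gamma}{2}.$$
A steep non-Gaussian family on $\R$ with a dual, and with $V$ regularly varying of index $r$ at $+\infty$, exists if and only if $r\geq1-\gamma_0$ or $r\leq1-1/\gamma_0$. Likewise, for $p>1$, a steep non-Gaussian law with a dual, and with $-\log\Pr(X>x)$ regularly varying of index $p$, exists if and only if $p\leq1+\gamma_0$ or $p\geq1+1/\gamma_0$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider the function $T(x)=-\log\Pr(X>x)$ for three familiar laws. It grows like $x\log x$ for the Poisson law, like $x^2$ for the normal law, and like $e^x$ on the light side of the Landau law. The three laws share a rare property: the exponential of their large deviation rate function is the Laplace transform of a positive measure. Letac \cite{LETAC} calls this measure a dual. The normal law is its own dual, and the other two are duals of each other. He gives many more dual pairs, but apart from the normal law, none of his real examples has $T(x)$ of the order of $x^p$ with $p>1$. Is this an accident?

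The same question can be put for variance functions. The Tweedie families $V(m)=m^r$ with $r\geq1$ have duals. For $0<r<1$ there is no such family \cite{BARLEV}, and for $r<0$ the family is not steep and has no dual \cite{LETAC}. These facts concern exact powers only. Every $r<1$ occurs \emph{asymptotically} in a steep family, for instance in the one generated by the density $\exp(-x^{2-r})$ on $(0,\infty)$. We ask which of these exponents remain when a dual is required.

We answer this for steep families on $\R$, under the assumption of regular variation. Outside the Gaussian case, the possible exponents $p>1$ and $r$ are exactly
$$p\leq1.136\ldots\ \text{ or }\ p\geq8.337\ldots,\qquad\qquad r\geq0.863\ldots\ \text{ or }\ r\leq-6.337\ldots$$
Thus the normal law is alone in a wide forbidden band, and there are new dual pairs on both sides of the band, edges included.

To our knowledge, earlier work on the existence of duals treats explicit families. This is the case of \cite{LETAC}, and of Yahata \cite{YAHATA}, who finds for each simple quadratic family the multiples of the Legendre transform which are cumulant functions. Regularly varying variance functions were studied, with no reference to duality, by J\o rgensen, Mart\'{\i}nez and Tsao \cite{JMT}.

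The obstruction that we use belongs to the circle of the Marcinkiewicz theorem \cite{MARC}. The closest result is due to Vishnyakova \cite{VISH}, who bounds sharply the order $\rho$ of an entire ridge function with no zeros in a double angle of half-opening $\alpha$. We believe that the equation $\cos^\rho(\alpha+\pi/\rho)=-\cos\rho\alpha$ already governs her bound for small angles, and we claim no novelty for it. Two things are new here. First, a dual forces a zero-free angle whose size is tied to the order, namely $\alpha=\pi/(2\rho-2)$. Second, nothing else restricts the exponent. The second point takes most of the paper, since two positive measures have to be built at once. Its tools are H\"ormander's $\bar\partial$ estimate \cite{HORM} and the saddle point method for large powers. The idea of passing from a subharmonic function to a positive measure by taking large powers is borrowed from Bergweiler and Eremenko \cite{BE}.

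Section 2 fixes the notation and states the two theorems. Section 3 proves that the band is forbidden. Section 4 introduces an explicit approximate solution, and Section 5 attaches a subharmonic weight to it. Section 6 corrects it into a true dual pair. Section 7 lists what is left open.

\section{Laplace transforms, duals and exponents}

Let $\mathcal M(\R)$ be the set of positive measures $\mu$, not concentrated at one point, such that $L_\mu(\theta)=\int e^{\theta x}\mu(dx)$ is finite on some open interval. The largest such interval is $\Theta(\mu)$. We write
$$k_\mu=\log L_\mu,\qquad M(\mu)=k_\mu'(\Theta(\mu)),\qquad\psi_\mu=(k_\mu')^{-1},\qquad V_\mu=1/\psi_\mu'.$$
The measure $\mu$, or the exponential family that it generates, is steep if $M(\mu)$ is the interior of the convex hull of its support. This holds in particular if $\Theta(\mu)=\R$ or $M(\mu)=\R$.

\begin{definition}
A measure $\nu\in\mathcal M(\R)$ is a dual of $\mu$ if $M(\mu)\subset\Theta(\nu)$ and $k_\nu'=\psi_\mu$ on $M(\mu)$.
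\end{definition}

The measure $\mu^*$ of \cite{LETAC} is the image of $\nu$ by $x\mapsto-x$. After multiplying $\nu$ by a constant we have
\begin{equation}\label{LEG}
L_\mu(\psi_\mu(m))\,L_\nu(m)=e^{m\psi_\mu(m)},\qquad m\in M(\mu).
\end{equation}
The existence of a dual is not affected by an affine map or an exponential tilting of $\mu$. The next criterion is the one used throughout \cite{LETAC}.

\begin{lemma}\label{ID}
Suppose that $M(\mu)=(0,\infty)$ and that $1/V_\mu(m)=\int_0^\infty e^{-mu}q(u)du$ with $q\geq0$. Then $\mu$ has a dual, which generates an infinitely divisible family.
\end{lemma}
\begin{proof}
For $z>-1$, two integrations give
$$\int_1^{1+z}\psi_\mu(m)dm=z\psi_\mu(1)+\int_0^\infty(e^{-zu}-1+zu)\,e^{-u}q(u)\frac{du}{u^2}.$$
This is the cumulant function of an infinitely divisible law $P$. Take $\nu(dx)=e^{-x}P(dx)$.
\end{proof}

To a number $\gamma>0$ we associate, for the whole paper,
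$$p=1+\gamma,\qquad\rho=1+\frac1\gamma=\frac p\gamma,\qquad\alpha_0=\frac{\pi\gamma}2,\qquad\alpha_1=\alpha_0+\frac\pi\rho.$$
We say that $\mu$ \emph{has exponent} $\gamma$ if $M(\mu)$ is unbounded above and $\psi_\mu$ is regularly varying of index $\gamma$ at $+\infty$. We use three standard facts from \cite{BGT}.
\begin{enumerate}
\item The measure $\mu$ has exponent $\gamma$ if and only if $k_\mu$ is regularly varying of index $\rho$ at $+\infty$. In that case $\theta k_\mu'(\theta)\sim\rho k_\mu(\theta)$. This follows from Karamata's theorem, the monotone density theorem and inversion.
\item If $V_\mu$ is regularly varying of index $r<1$ at $+\infty$, then $\mu$ has exponent $1-r$.
\item A probability $\mu\in\mathcal M(\R)$ has exponent $\gamma$ if and only if $-\log\mu((x,\infty))$ is regularly varying of index $p$. This is Kasahara's theorem \cite[Theorem 4.12.7]{BGT}.
\end{enumerate}

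\begin{lemma}\label{CONST}
There is a number $\gamma_0\in(0,1/7)$ such that the conditions
\begin{equation}\label{COND}
\alpha_1<\pi/2,\qquad\sin\alpha_0\leq\cos^\rho\alpha_1
\end{equation}
hold if and only if $\gamma\leq\gamma_0$. Equality holds in \eqref{COND} exactly for $\gamma=\gamma_0$.
\end{lemma}
\begin{proof}
As $\gamma$ runs over $(0,\sqrt2-1)$, the angle $\alpha_1$ increases from $0$ to $\pi/2$. Since $\rho\alpha_1=\pi(3+\gamma)/2$, the quantity
$$-\rho\log\cos\alpha_1=\frac{\pi(3+\gamma)}2\cdot\frac{-\log\cos\alpha_1}{\alpha_1}$$
increases from $0$ to $\infty$. So $\cos^\rho\alpha_1$ decreases from $1$ to $0$, while $\sin\alpha_0$ increases from $0$. For $\gamma=1/7$ we have $\cos^8(11\pi/56)<0.2<\sin(\pi/14)$.
\end{proof}

Numerically $\gamma_0\approx0.13629$. Here are our results.

\begin{theorem}\label{TH1}
Let $r\in\R$. There exists a steep non-Gaussian exponential family on $\R$ which has a dual, and whose variance function is regularly varying of index $r$ at $+\infty$, if and only if
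$$r\geq1-\gamma_0\qquad\text{or}\qquad r\leq1-1/\gamma_0.$$
For these $r$ one can have $V(m)\sim Cm^r$. For $r\leq1-1/\gamma_0$ the family can moreover be taken infinitely divisible.
\end{theorem}

\begin{theorem}\label{TH2}
Let $p>1$. There exists a steep non-Gaussian probability $P\in\mathcal M(\R)$ which has a dual, and such that $-\log P((x,\infty))$ is regularly varying of index $p$, if and only if
$$p\leq1+\gamma_0\qquad\text{or}\qquad p\geq1+1/\gamma_0.$$
\end{theorem}

\section{The exponents that a dual forbids}

\begin{proposition}\label{NEC}
Let $\mu$ be steep, with exponent $\gamma$, and suppose that it has a dual. Then one of the following holds:
\begin{enumerate}
\item $\Theta(\mu)=M(\mu)=\R$, and $\mu$ is Gaussian;
\item $\Theta(\mu)=\R$, $M(\mu)$ is a half-line, and $\gamma\leq\gamma_0$;
\item $\Theta(\mu)$ is a half-line, $M(\mu)=\R$, and $\gamma\geq1/\gamma_0$.
\end{enumerate}
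\end{proposition}
\begin{proof}
Let $\nu$ be a dual. The intervals $\Theta(\mu)$ and $M(\mu)$ are unbounded above. If $M(\mu)$ is bounded below, then by steepness so is the support, and $\Theta(\mu)=\R$. If $M(\mu)=\R$, then $\Theta(\nu)=\R$ and $M(\nu)=\Theta(\mu)$. In this case $\nu$ has exponent $1/\gamma$, and $\mu$ is a dual of $\nu$. Exchanging the two measures if necessary, we may therefore assume $\Theta(\mu)=\R$ and prove that 1 or 2 holds. We drop the index $\mu$.

\emph{Univalence.} The function $L$ is entire, and $\psi=L_\nu'/L_\nu$ is meromorphic on $M+i\R$. Away from its poles, \eqref{LEG} and $L'(\psi(m))=mL(\psi(m))$ persist by analytic continuation. Hence $L(\psi(m))\neq0$ and $(L'/L)(\psi(m))=m$, so that $\psi$ is injective. Near a pole, $\psi$ would take all large real values. It already takes them near $+\infty$, so there is no pole. If $M=\R$, then $\psi$ is entire and injective, hence affine, and $\mu$ is Gaussian.

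\emph{A zero-free angle.} Otherwise we translate $\mu$ so that $M=(0,\infty)$. The functions $z\mapsto\psi(tz)/\psi(t)$ are univalent on $\re z>0$, and they tend to $z^\gamma$ on $(0,\infty)$ as $t\to\infty$. Being bounded at $z=1$ and $z=2$, they are locally bounded by Koebe's growth theorem. By Vitali's theorem they converge locally uniformly on the half-plane.

The holomorphic function $\Lambda(m)=\log L(\psi(m))$ satisfies $\Lambda'(m)=m\psi'(m)$ and $\Lambda(t)\sim t\psi(t)/\rho$. Hence $\Lambda(tz)/\Lambda(t)\to z^p$ locally uniformly. For $|\alpha|<\alpha_0$, Hurwitz's theorem gives points $z_t\to e^{i\alpha/\gamma}$ such that $\psi(tz_t)=\psi(t)e^{i\alpha}$. Therefore the function
$$H(\alpha)=\limsup_{R\to\infty}\frac{\log|L(Re^{i\alpha})|}{k(R)}$$
equals $\cos\rho\alpha$ for $|\alpha|<\alpha_0$.

\emph{The indicator.} As $\mu$ lives on $[0,\infty)$, we have $|L(\theta)|\leq L(\max(\re\theta,0))$. Thus $k(R)$ is the logarithm of the maximum modulus of $L$, and $H(\alpha)\leq\max(\cos\alpha,0)^\rho$. So $H$ is the indicator of $L$ for a proximate order with limit $\rho$. Such an indicator is continuous and satisfies
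$$H(\alpha)+H(\alpha+\pi/\rho)\geq0$$
for every $\alpha$, see \cite[Chapter I]{LEVIN}.

If $\gamma\geq1$, then $1<\rho\leq2$. This gives $H(\pi/2)=\cos(\rho\pi/2)<0$ and $H(\pi/2+\pi/\rho)\leq0$, a contradiction. Hence $\gamma<1$ and $\alpha_1<\pi$. Since $\rho\alpha_0=\pi/2+\alpha_0$, we get
$$0<\sin\alpha_0=-H(\alpha_0)\leq H(\alpha_1)\leq\max(\cos\alpha_1,0)^\rho,$$
which is \eqref{COND}.
\end{proof}

\begin{example}
The half-normal, Rayleigh and Maxwell laws have no dual. Neither have the Weibull laws with shape parameter in $(1+\gamma_0,1+1/\gamma_0)$, nor the convolution powers of any of these laws. The family with variance function $e^m+1$ on $\R$ has exponent $1$ after a reflection. So it has no dual, a fact left to the reader in \cite[Section 6.4]{LETAC}.
\end{example}

\section{A model made of the stable, Landau and gamma laws}

From now on $0<\gamma\leq\gamma_0$ is fixed. In particular $\gamma<1/7$. For $0<\delta<1$, to be chosen in Section 5, put
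$$G(m)=\frac{m^\gamma}\gamma+\log m-\frac\delta m,\qquad K(m)=\frac{m^p}p+m+\delta\log m.$$
Then $K'=mG'$, and $G$ is an increasing bijection of $(0,\infty)$ onto $\R$. Moreover
\begin{equation}\label{GPRIME}
G'(m)=\int_0^\infty e^{-mu}\Big(\frac{u^{-\gamma}}{\Gamma(1-\gamma)}+1+\delta u\Big)du,\qquad\re m>0.
\end{equation}
The three terms correspond to a stable law of index $p$, to the Landau law and to a gamma law. We shall find $\mu$ such that $\psi_\mu(Nm)$ is very close to $G(m)$, where $N$ is large.

In this section $c$ and $C$ denote positive constants which depend only on $\gamma$ and $\delta$, and $\<\theta\>=2+|\theta|$.

\subsection{The model in the complex plane}

Let $\Sigma=\{m\neq0:|\arg m|\leq3\pi/4\}$ and $g(\zeta)=G(e^\zeta)$. On the strip $0\leq\im\zeta\leq3\pi/4$, the three terms of $g'(\zeta)=e^{\gamma\zeta}+1+\delta e^{-\zeta}$ have their arguments in $[-3\pi/4,3\pi/28]$. This interval is shorter than $\pi$. Hence $g$ is injective on the strip, and $|g'|$ is comparable to the sum of the moduli of its terms. Also $\im G(m)$ has the sign of $\arg m$, and $|G(m)|\to\infty$ as $m\to0$ or $m\to\infty$. It follows that $G$ is a homeomorphism of $\Sigma$ onto a closed set $D$, conformal in the interior.

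On $D$ we write $\theta=G(m)$ and define $\kappa(\theta)=K(m)$. Then $\kappa'(\theta)=m$, the function $\kappa$ is increasing and convex on $\R$, and
\begin{equation}\label{SIZE}
\<\theta\>\asymp|m|^\gamma+|m|^{-1}\asymp|mG'(m)|,\qquad|\kappa''(\theta)|\asymp|m|/\<\theta\>.
\end{equation}
Two parts of $D$ will matter:
$$U=G(\{|\arg m|\leq\pi/2\}),\qquad A=G(\{5\pi/8\leq|\arg m|\leq3\pi/4\}).$$
Apply Koebe's one-quarter theorem to $g$ on discs of radius $\pi/8$, then \eqref{SIZE} and Cauchy's inequality. We find that for $\theta\in U$ the disc $|z-\theta|\leq c\<\theta\>$ lies in $G(\{|\arg m|<5\pi/8\})$, and that on this disc
\begin{equation}\label{LOCAL}
|\kappa'''(z)|\leq C\frac{|\kappa''(\theta)|}{\<\theta\>},\qquad\text{where}\quad c\<\theta\>^{-2}\leq|\kappa''(\theta)|\leq C\<\theta\>^{\rho}.
\end{equation}

\subsection{Decay on vertical lines}

\begin{lemma}\label{RIDGE}
For $\theta=x+iy\in D$ we have $\ \kappa(x)-\re\kappa(\theta)\geq c\log(1+y^2\kappa''(x))$.
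\end{lemma}
\begin{proof}
Call $d$ the left side. Write $\theta=G(te^{i\eta})$ with $t>0$, and $x=G(a)$. Put $s(t)=t^2G'(t)=t^p+t+\delta$. Then $\kappa''(x)=a^2/s(a)$, which increases with $a$, and $|y|\leq|\eta|s(t)/t$. By convexity $\kappa(x)\geq K(t)+t(x-G(t))$. This gives
$$d\geq(t+\delta)(1-\cos\eta)+t^p\Big(\frac{1-\cos p\eta}p-\frac{1-\cos\gamma\eta}\gamma\Big)\geq\frac{\eta^2s(t)}8,$$
where we used $2u^2/\pi^2\leq1-\cos u\leq u^2/2$ for $|u|\leq\pi$.

If $|\eta|\leq\pi/3$, a comparison term by term gives $x\leq G(2t)$. Thus $a\leq2t$ and $y^2\kappa''(x)\leq4\eta^2s(t)\leq32d$.

If $|\eta|\geq\pi/3$, then $d\geq s(t)/8\geq\delta/8$. We also have $d=K(a)-\re K(te^{i\eta})\geq\delta\log(a/t)-s(t)$, so that $a/t\leq e^{9d/\delta}$. Hence $y^2\kappa''(x)\leq Cd^2e^{18d/\delta}$, and the result follows.
\end{proof}

\section{A subharmonic weight}

We are going to cut off $e^{N\kappa}$ in the region $A$ and to repair the resulting lack of analyticity. The repair will be of size $e^{N\varphi}$, where $\varphi$ is subharmonic and exceeds $\re\kappa$ on $A$. It has to be negligible on $U$, where it could destroy the dual. It also has to be negligible compared with $e^{N\kappa(\re\theta)}$, or it could destroy the positivity of $\mu$. The angular profile of $\varphi$ is given by the next lemma, where condition \eqref{COND} enters.

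\begin{lemma}\label{PROFILE}
There is an even Lipschitz function $h$ on $[-\frac\pi{2\gamma},\frac\pi{2\gamma}]$, zero at the end points, such that $h''+p^2h\geq0$ in the sense of distributions, $h(\eta)\leq\cos^\rho\gamma\eta$ everywhere, and
$$h(\eta)=\cos p\eta\ \text{ for }|\eta|\leq\tfrac\pi2,\qquad h(\eta)\geq\cos p\eta\ \text{ for }|\eta|\leq\tfrac{3\pi}4,\qquad h(\eta)\geq0\ \text{ for }|\eta|\geq\tfrac{3\pi}2.$$
\end{lemma}
\begin{proof}
The function $R(\eta)=\cos^\rho\gamma\eta$ satisfies $R''+p^2R=\rho(\rho-1)\gamma^2\cos^{\rho-2}\gamma\eta\geq0$. By variation of constants, a solution of $S''+p^2S=0$ which is tangent to $R$ at some point stays below $R$ within distance $\pi/p$ of that point. In particular $\cos p\eta\leq R(\eta)$ on $[0,\pi/2]$.

Let $\eta_1=\pi/2+\pi/p=\alpha_1/\gamma$, which lies in $(3\pi/4,3\pi/2)$. By \eqref{COND} the number $\lambda=\sin\alpha_0/R(\eta_1)$ is in $(0,1]$. Let $S$ be the solution tangent to $\lambda R$ at $\eta_1$. Then $S\leq\lambda R$ on $[\pi/2,\eta_1]$, and
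$$S(\tfrac\pi2)=-S(\eta_1)=\cos\tfrac{p\pi}2,\qquad S'(\tfrac\pi2)=-\lambda R'(\eta_1)>0>-p\sin\tfrac{p\pi}2.$$
Hence $S(\eta)-\cos p\eta$ is a positive multiple of $\sin p(\eta-\pi/2)$. Take $h=\cos p\eta$ on $[0,\pi/2]$, $h=S$ on $[\pi/2,\eta_1]$, and $h=\lambda R$ beyond $\eta_1$. The only corners are at $\pm\pi/2$, and $h'$ jumps upwards there.
\end{proof}

\begin{proposition}\label{WEIGHT}
For $\delta$ small enough there is a locally Lipschitz subharmonic function $\varphi$ on $\C$ such that, for some constants $c,C>0$,
\begin{enumerate}
\item[(a)] $\varphi\leq\re\kappa$ on $U$;
\item[(b)] $\varphi(\theta)\geq\re\kappa(\theta)+c\<\theta\>$ on $A$;
\item[(c)] $\varphi(\theta)\leq\kappa(\re\theta)$ on $\C$;
\item[(d)] $\varphi(\bar\theta)=\varphi(\theta)$, $|\nabla\varphi|\leq C\<\theta\>^C$ almost everywhere, and $\Delta\varphi\geq c$ on some disc.
\end{enumerate}
\end{proposition}
\begin{proof}
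In this proof $C_0$, $C_1$ and the constants in $O(\cdot)$ depend on $\gamma$ only. We choose first $\epsilon>0$ small, and then $\delta$ such that $\delta^\gamma$ is small compared with $\epsilon$.

\emph{An auxiliary function.} Let $g_0(\tau)=\tau+e^{\gamma\tau}/\gamma$ on the strip $|\im\tau|\leq\pi/(2\gamma)$, whose half-width exceeds $7\pi/2$. There $\re g_0'\geq1$, so that
\begin{equation}\label{EXPAND}
|g_0(\tau)-g_0(\tau')|\geq|\tau-\tau'|.
\end{equation}
Let $j(\omega)=-\cos(\omega/2)$ for $|\omega|\leq3\pi$, and $j=0$ elsewhere. Then $j''+j/4\geq0$, we have $j\leq-1/2$ on $[-\pi/2,\pi/2]$, and $j\geq0$ outside $(-\pi,\pi)$. Define
$$\Pi(g_0(\xi+i\omega))=\frac1pe^{p\xi}h(\omega)+\epsilon\sqrt\delta\,e^{\xi/2}j(\omega),$$
and $\Pi=0$ outside the image of the strip. Both terms are subharmonic in the strip, nonnegative near its edges, and zero on them. So $\Pi$ is subharmonic on $\C$.

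\emph{Comparison with the model.} For $m\in\Sigma$ put $\eta=\arg m$, $\theta=G(m)$ and
$$E(m)=\Pi(\theta)-\re\Big(\frac{m^p}p-\frac{\delta m^\gamma}\gamma\Big).$$
We claim that
\begin{equation}\label{EBOUND}
E(m)\leq C_0\epsilon\delta\quad\text{if }|\eta|\leq\pi/2,\qquad\quad E(m)\geq-C_0\epsilon(|m|+\delta)\quad\text{on }\Sigma.
\end{equation}
By symmetry we may assume $\eta\geq0$.

Suppose first that $|m|\geq\delta$. We have $\theta=g_0(\log m)-\delta/m$. By \eqref{EXPAND}, applied on the disc of radius $2$ about $\log m$, it follows that $\theta=g_0(\tau)$ with $|\tau-\log m|\leq\delta/|m|$. Since $h$ and $j$ are Lipschitz,
$$E(m)=\frac{|m|^p}p\big(h(\eta)-\cos p\eta\big)+\epsilon\sqrt{\delta|m|}\,j(\eta)+O(\epsilon\delta)+O(\delta|m|^\gamma).$$
Here $\delta|m|^\gamma\leq\delta^\gamma\sqrt{\delta|m|}$. So \eqref{EBOUND} follows from Lemma \ref{PROFILE} and the bounds on $j$.

Suppose now that $|m|\leq\delta$. Then $E(m)=\Pi(\theta)+O(\delta^p)$, and we may assume that $\theta=g_0(\xi+i\omega)$ with $\omega\geq0$. If $\eta\leq\pi/2$, then
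$$\xi\leq\re\theta\leq1+\log\delta.$$
If $\Pi(\theta)<0$, then $\omega<3\pi/2$, and hence $\gamma\omega<\pi/4$. Since $\cos\eta+\sin\eta\geq0$, we get
$$\xi-3\pi/2\leq\re\theta-\im\theta\leq1+\log\delta.$$
In both situations $e^\xi=O(\delta)$, so that $\Pi(\theta)=O(\epsilon\delta)$. This proves \eqref{EBOUND}.

\emph{The weight.} Let $Q(\theta)=\re(m+\delta^2/m)$ on $U$, and $Q=0$ elsewhere. It is positive and harmonic inside $U$ and zero on the boundary of $U$, hence subharmonic on $\C$. Put
$$\varphi(\theta)=\delta\re\theta+Q(\theta)+\Pi(\theta)-C_0\epsilon\delta.$$
The symmetry in (d) is clear, and the gradient bound follows from \eqref{SIZE} and \eqref{EXPAND}. The first term of $\Pi$ is smooth and strictly subharmonic for $\eta_1<\omega<\pi/(2\gamma)$, which completes (d). Next, the identity
\begin{equation}\label{IDENT}
\kappa(\theta)-\delta\theta=m+\frac{\delta^2}m+\frac{m^p}p-\frac{\delta m^\gamma}\gamma
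\end{equation}
shows that $\varphi-\re\kappa=E-C_0\epsilon\delta\leq0$ on $U$. This is (a). On $A$ we have $\cos\eta\leq-1/3$, so that for $\epsilon$ small
$$\varphi-\re\kappa=E-C_0\epsilon\delta-\Big(|m|+\frac{\delta^2}{|m|}\Big)\cos\eta\geq\frac14\Big(|m|+\frac{\delta^2}{|m|}\Big).$$
With \eqref{SIZE} this gives (b).

On $U$, property (c) follows from (a) and Lemma \ref{RIDGE}. Let $\theta\notin U$ and $x=\re\theta=G(a)$. We have $a+\delta^2/a\geq\frac23(a+\delta)$ and $\delta a^\gamma\leq\delta^\gamma(a+\delta)$. Thus \eqref{IDENT} gives
$$\kappa(x)-\delta x\geq a^p/p+(a+\delta)/2.$$
It remains to see that $\Pi(\theta)$ does not exceed the right side. We may assume that $\theta=g_0(\xi+i\omega)$ with $|\omega|<\pi/(2\gamma)$. The number $b=e^\xi\cos^{1/\gamma}\gamma\omega$ satisfies $G(b)\leq b^\gamma/\gamma+\xi=x$, so $b\leq a$. Hence $e^{p\xi}h(\omega)\leq b^p\leq a^p$. When $j(\omega)\neq0$ we also get $e^\xi\leq a/\cos^{1/\gamma}(3\pi\gamma)$. Therefore $\Pi(\theta)\leq a^p/p+C_1\epsilon\sqrt{\delta a}$, and (c) holds for $\epsilon$ small.
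\end{proof}

\section{Existence of $\mu$ and of its dual}

We fix $\delta$ and $\varphi$ as in Proposition \ref{WEIGHT}. Below, the constants do not depend on the large parameter $N$.

\subsection{An entire function close to the model}

Let $\chi_0$ be a smooth even function with values in $[0,1]$, equal to $1$ on $[-5\pi/8,5\pi/8]$, with compact support in $(-3\pi/4,3\pi/4)$. Put $\chi(G(m))=\chi_0(\arg m)$, and extend $\chi$ and $\chi e^{N\kappa}$ by zero outside $D$. By \eqref{SIZE} the gradient of $\chi$ is bounded, and it vanishes outside $A$.

We use H\"ormander's theorem \cite[Theorem 4.4.2]{HORM} in the following form. If $\Phi$ is subharmonic on $\C$ and $\int|F|^2e^{-\Phi}<\infty$, then the equation $\bar\partial w=F$ has a solution such that
$$\int_\C|w|^2e^{-\Phi}(1+|\theta|^2)^{-2}\leq\int_\C|F|^2e^{-\Phi}.$$
The solution is smooth when $F$ is smooth.

\begin{proposition}\label{ENTIRE}
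There is $\beta>0$ such that for every large $N$ there is an entire function $L$, real on $\R$, with
\begin{equation}\label{APPROX}
|L(\theta)-\chi(\theta)e^{N\kappa(\theta)}|\leq e^{N\varphi(\theta)}\<\theta\>^{-\beta N},\qquad\theta\in\C.
\end{equation}
\end{proposition}
\begin{proof}
Let $v$ be the logarithmic potential of the uniform probability on the disc of (d), plus a constant chosen so that $\log\<\theta\>\leq v\leq C\log\<\theta\>$. For $b>0$ small, $\varphi-bv$ is subharmonic, and by (b) it exceeds $\re\kappa+c\<\theta\>$ on $A$. Hence $F=e^{N\kappa}\bar\partial\chi$ satisfies
$$|F|\leq Ce^{N(\varphi-bv)}e^{-cN\<\theta\>}.$$
H\"ormander's theorem with $\Phi=2N(\varphi-bv)$ gives, for large $N$, a function $w$ such that $L=\chi e^{N\kappa}-w$ is entire and
$$\int_\C|w|^2e^{-2N\varphi}\<\theta\>^{2bN-4}\leq1.$$
Replacing $w(\theta)$ by $\frac12(w(\theta)+\overline{w(\bar\theta)})$ preserves both facts and makes $L$ real on $\R$.

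On the disc $B$ of centre $\theta$ and radius $t$, the Cauchy--Pompeiu formula gives
$$|w(\theta)|\leq C\big(t^{-1}\|w\|_{L^2(B)}+t\sup\nolimits_B|F|\big).$$
Take $t=\<\theta\>^{-J}$. By (d) we can fix $J$ so that, for every $\theta$ and every $z\in B$, we have $\varphi(z)\leq\varphi(\theta)+\frac b4\log2$ and $\<z\>\geq\<\theta\>^{3/4}$. Then $|w(\theta)|\leq Ce^{N\varphi(\theta)}\<\theta\>^{J+2-bN/2}$, which gives \eqref{APPROX} with $\beta=b/4$.
\end{proof}

\subsection{Positivity of $\mu$}

\begin{proposition}\label{POS}
For large $N$, the function $L$ is the Laplace transform of a measure $\mu(du)=f(u)du$ with $f>0$ on $(0,\infty)$ and $f=0$ on $(-\infty,0)$.
\end{proposition}
\begin{proof}
For $x\in\R$ put $a=\kappa'(x)$ and $\sigma=(N\kappa''(x))^{1/2}$. We first show that, uniformly in $x$,
\begin{equation}\label{LLT}
\int_\R\Big|L\Big(x+\frac{it}\sigma\Big)e^{-N\kappa(x)-iNat/\sigma}-e^{-t^2/2}\Big|dt\longrightarrow0\qquad(N\to\infty).
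\end{equation}
By \eqref{APPROX} and (c), replacing $L$ by $\chi e^{N\kappa}$ costs at most $\sigma\int\<x+iy\>^{-\beta N}dy$. This tends to $0$ uniformly, by \eqref{LOCAL}. After this replacement, Lemma \ref{RIDGE} bounds the modulus of the first term by $(1+t^2/N)^{-cN}\leq(1+ct^2)^{-1}$. Finally $\sigma\<x\>\geq c\sqrt N$ by \eqref{LOCAL}. So for bounded $t$ and large $N$ we have $\chi(x+it/\sigma)=1$, and Taylor's formula with \eqref{LOCAL} gives
$$N\kappa(x+it/\sigma)-N\kappa(x)-iNat/\sigma=-t^2/2+O(|t|^3/\sqrt N)$$
uniformly in $x$. This proves \eqref{LLT}.

Fix $N$ large. The same bounds give $L(x+iy)=O(y^{-2})$ as $|y|\to\infty$, locally uniformly in $x$. Therefore
$$f(u)=\frac1{2\pi}\int_\R L(x+iy)e^{-u(x+iy)}dy$$
is real and does not depend on $x$. Every $u>0$ equals $N\kappa'(x)$ for some $x$, and with this choice \eqref{LLT} gives $f(u)>0$.

By \eqref{LLT} we also have $|f(u)|\leq C\sigma^{-1}e^{N\kappa(x)-ux}$ for all $u$ and $x$. As $x\to-\infty$, the function $\kappa$ stays bounded above and $\sigma^{-1}=O(|x|)$. Hence $f(u)=0$ for $u<0$. The same inequality shows that $e^{ux}f(u)$ is bounded for every $x$, hence integrable for every $x$. Fourier inversion gives $L=L_\mu$.
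\end{proof}

In particular $\Theta(\mu)=\R$ and $M(\mu)=(0,\infty)$, and $\mu$ is steep.

\subsection{Positivity of the dual}

\begin{proposition}\label{DUAL}
For large $N$, the measure $\mu$ has a dual $\nu$ which generates a steep infinitely divisible family, and $\mu$ is a dual of $\nu$. For some $C>0$ we have
$$V_\mu(m)\sim N^\gamma m^{1-\gamma},\qquad V_\nu(m)\sim Cm^{1-1/\gamma}\qquad(m\to+\infty).$$
\end{proposition}
\begin{proof}
For $\theta\in U$ let $B_\theta$ be the closed disc of centre $\theta$ and radius $\<\theta\>^{-J}$. By (a), (d), \eqref{SIZE} and \eqref{LOCAL}, we can fix $J$ so that on the disc of double radius
$$\chi=1,\qquad\varphi-\re\kappa\leq\tfrac\beta2\log2,\qquad|\kappa''-\kappa''(\theta)|\leq\tfrac12|\kappa''(\theta)|.$$
There \eqref{APPROX} gives $|Le^{-N\kappa}-1|\leq\<\theta\>^{-cN}$. Put $k'=L'/L$. By Cauchy's inequalities, for large $N$ and a smaller $c$,
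\begin{equation}\label{CLOSE}
|k'/N-\kappa'|+|k''/N-\kappa''|\leq\<\theta\>^{-cN}\qquad\text{on }B_\theta.
\end{equation}

Let $\re m>0$ and $\theta=G(m)$. On $B_\theta$ we have $|\kappa'(z)-m|\geq\frac12|\kappa''(\theta)||z-\theta|$. By \eqref{LOCAL}, \eqref{CLOSE} and Rouch\'e's theorem, the equation $k'(z)=Nm$ has exactly one root $\tilde G(m)$ in $B_\theta$. This root is simple, and $|\tilde G(m)-\theta|\leq\<\theta\>^{-cN}$ with a smaller $c$. So $\tilde G$ is holomorphic on the half-plane. It is real for real $m$, whence $\tilde G(m)=\psi_\mu(Nm)$ for $m>0$.

Now $\tilde G'=N/k''(\tilde G)$ and $G'=1/\kappa''(\theta)$. Using \eqref{LOCAL} and \eqref{CLOSE} again, and decreasing $c$ once more, we get $|\tilde G'(m)-G'(m)|\leq\<\theta\>^{-cN}$. Since $\<\theta\>\geq\max(2,c|m|^\gamma)$, for large $N$ this gives
\begin{equation}\label{FINAL}
|\tilde G'(m)-G'(m)|\leq(1+|m|)^{-2},\qquad\re m>0.
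\end{equation}
By Laplace inversion on vertical lines close to the imaginary axis, $\tilde G'(m)-G'(m)=\int_0^\infty e^{-mu}q_1(u)du$, where $q_1$ is real and $|q_1|\leq1/\pi$. The density in \eqref{GPRIME} is at least $1$. Hence $1/V_\mu(m)=\tilde G'(m/N)/N$ is the Laplace transform of a positive density, and Lemma \ref{ID} provides $\nu$.

The function $k_\nu'=\psi_\mu$ maps $(0,\infty)$ onto $\R$. So $\Theta(\nu)=(0,\infty)$ and $M(\nu)=\R$, the measure $\nu$ is steep, and $\mu$ is a dual of $\nu$. By \eqref{FINAL} we have $\tilde G'(m)\sim m^{\gamma-1}$, which gives the behaviour of $V_\mu$. That of $V_\nu$ follows from $V_\nu(\psi_\mu(m))=1/V_\mu(m)$.
\end{proof}

\subsection{Proof of Theorems \ref{TH1} and \ref{TH2}}

A family as in Theorem \ref{TH1} with $r<1$ has exponent $1-r$, and a law as in Theorem \ref{TH2} has exponent $p-1$. So the conditions are necessary, by Proposition \ref{NEC}.

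For $r\geq1$, the Tweedie family with variance function $m^r$ is steep, and it has a dual by Lemma \ref{ID}. As $\gamma$ runs over $(0,\gamma_0]$, the measures $\mu$ of Proposition \ref{DUAL} give all $r\in[1-\gamma_0,1)$, and the measures $\nu$ give all $r\leq1-1/\gamma_0$. Their exponents are $\gamma$ and $1/\gamma$. Hence the probabilities in their families have tail indices $1+\gamma$ and $1+1/\gamma$, which are all the values in Theorem \ref{TH2}. None of these families is Gaussian. \qed

\section{Remarks}

The theorems say which exponents occur. They do not say that a given law with an admissible exponent has a dual. Our pairs are not explicit, and it would be pleasant to have one in terms of special functions.

Steepness was used once, to ensure that one of the two Laplace transforms is entire. Regular variation is used in a more essential way. Suppose that $\mu$ has a dual, that its support is bounded below and unbounded above, and that $L_\mu$ is entire. Must the order of $L_\mu$ be at least $1+1/\gamma_0$, however irregular its growth? We do not know whether an oscillating variance function can lower this threshold. Nor do we know what becomes of the forbidden band in $\R^n$, where the exponent may depend on the direction.

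\end{document}
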